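# Partial Multicut with dense demands in graphs of bounded treewidth: approximation schemes and nearly tight bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Partial Multicut problem asks for a minimum-weight set of edges of an undirected graph $G$ whose removal disconnects a prescribed number of the terminal pairs listed in a demand graph $H$. Bentz and Le Bodic solved it in time $O(n^{2k+7})$ for fixed $k=tw(G+\bar H)$, and asked whether it is FPT in $k$. We first replace their hypothesis by a much weaker one. If the treewidth of $G$ and the independence number of $H$ are both bounded, the problem admits a PTAS, although it can be strongly **NP**-hard. We then answer their question: Multicut is FPT in $k$, while Partial Multicut is **W[1]**-hard. With unit weights and fixed $k$, we solve the latter in time $\tilde O(n^{k+5})$, and show that SETH excludes time $O(n^{k-1-\epsilon})$ for $k\ge4$. Finally, with arbitrary weights, we compute a $(1+\epsilon)$-approximation in time $k^{O(k)}n^{O(1/\epsilon)}$. Under ETH, this exponent is optimal up to a factor $O(\log(1/\epsilon))$. Both schemes always disconnect the required number of pairs.

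*Keywords:* partial multicut, treewidth, approximation schemes, parameterized complexity

## 1. Introduction

The vulnerability of a network can be measured by the cost of interrupting a given share of its communications. In many networks almost every two users communicate, so the demands form a dense graph.

An instance of the Partial Multicut problem (PMC) consists of a connected undirected graph $G=(V,E)$ on $n$ vertices, positive integer edge weights $w$ of total $W$, a demand graph $H=(V_H,S)$ on a set $V_H\subseteq V$ of *terminals*, and an integer $1\le P\le|S|$. We seek an edge set of minimum weight $OPT$ whose removal disconnects at least $P$ pairs of $S$. The Multicut problem (MC) is the case $P=|S|$. We write $\bar H$ for the complement of $H$ on $V_H$, $G+\bar H$ for the union of the two graphs, and $\alpha(H)$ for the independence number of $H$.

MC is **APX**-hard in stars [14]. For PMC, constant ratios in trees and polylogarithmic ratios in general graphs were obtained in [15, 21]. The ratio in trees was later lowered to $2+\epsilon$ [23], and the decompositions of [25] give a logarithmic ratio in general graphs. MC is FPT w.r.t. $tw(G+H)$ [16]. Bentz and Le Bodic [5] extended this to PMC, and showed that bounding $tw(G)$ and $tw(H)$ separately leaves MC **APX**-hard. For dense demands, they proved that PMC is solvable in time $O(n^{2k+7})$ for fixed $k=tw(G+\bar H)$ [5, Theorem 12]. They left open whether MC and PMC are FPT in $k$.

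Other work on restricted demand graphs concerns the case where all pairs must be cut. It includes a 2-approximation when $H$ has no large induced matching [9], and exact algorithms in trees [3]. Closer to PMC is Critical Node Cut, where vertices are deleted and all pairs count. That problem is **W[1]**-hard w.r.t. treewidth, even combined with the solution size [2, 17, 18]. Knop, Melissinos and Vasilakis [18] give an FPT approximation scheme for it, based on a rounding technique of Lampis [20]. Their scheme approximates the *number of pairs* left connected, so a guarantee of this type need not yield a feasible solution of PMC.

We improve Theorem 12 of [5] in its scope and in its running time, as shown in Table 1. An independent set of $H$ is a clique of $\bar H$, so $\alpha(H)\le tw(G+\bar H)+1$. Hence the last row covers all the instances of that theorem. It also covers, for example, every triangle-free $\bar H$, however it is placed on a graph $G$ of bounded treewidth.

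| Bounded parameter(s) | Exact solution of PMC | Approximation of PMC |
|---|---|---|
| $k=tw(G+\bar H)$, known | $O(n^{2k+7})$ [5] | |
| $k$, algorithms | $\tilde O(Wn^{k+4})$ (Thm. 10) | $k^{O(k)}n^{O(1/\epsilon)}$ (Thm. 14) |
| $k$, lower bounds | no $O(n^{k-1-\epsilon})$ for $k\ge4$ under SETH (Thm. 16); **W[1]**-hard (Thm. 17) | no $f(k,\epsilon)n^{o(\epsilon^{-1}/\log\epsilon^{-1})}$ under ETH (Thm. 17) |
| $tw(G)$ and $\alpha(H)$ | strongly **NP**-hard (Thm. 4) | **PTAS** (Thm. 8) |

Table 1: Results for dense demands. SETH and ETH denote the (Strong) Exponential Time Hypothesis. The notation $\tilde O$ hides a function of $k$ and logarithmic factors.

Both schemes rest on the same idea. If the number of pairs inside a component is hard to record, then the component can be cut further at low cost, and this cut makes up for the recording error.

We end this section with treewidth. A *tree decomposition* is a tree $T$ with a bag $X_i\subseteq V$ at each node $i$, such that each edge lies in a bag and the bags containing any vertex form a nonempty subtree. Its width is the largest bag size minus one, and $tw$ is the least possible width. For a graph of treewidth $k$, a decomposition of width $k$ can be found in time $f(k)n$ [6], and one of width $2k+1$ in time $2^{O(k)}n$ [19]. The latter can be made binary, of depth $O(\log n)$ and of width $O(k)$ [7]. Throughout, arithmetic on weights is counted at unit cost.

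## 2. Three tools for PMC

For $C\subseteq V$, let $t(C)$ be its number of terminals and $q(C)$ the number of edges of $H$ inside it. Let $\partial C$ be the set of edges of $G$ leaving $C$. For disjoint sets $A,A'$, let $w(A,A')$ be the weight of the edges of $G$ between them, and $q(A,A')$ the number of edges of $H$ between them.

The *weight* of a partition of $V$ is $\frac12\sum_C w(\partial C)$, and its *load* is $\sum_C q(C)$. PMC amounts to finding a lightest partition of load at most $Q=|S|-P$. Some optimal partition has connected parts. In the approximation schemes we assume that $1/\epsilon$ is an integer at least 3.

**Lemma 1.** *When seeking a $(1+O(\epsilon))$-approximation, we may assume that $W\le(n/\epsilon)^{O(1)}$.*

*Proof.* Let $m=|E|$. Guess the largest weight $w^*$ in an optimal solution. Replace each $w(e)$ by $\lceil m\,w(e)/(\epsilon w^*)\rceil$, capped at $2m^2/\epsilon+1$. The new optimum is at most $m^2/\epsilon$, so a $\rho$-approximation with $\rho\le2$ uses no capped edge. Its original weight is therefore at most $\rho(OPT+\epsilon w^*)\le\rho(1+\epsilon)OPT$. □

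**Lemma 2.** *Suppose that items have nonnegative values, and nonnegative sizes at most $\epsilon b$ that sum to at most $b$. Then one can find a set of items of total size at most $2\epsilon b$ carrying at least an $\epsilon$ fraction of the total value.*

*Proof.* Fill groups one after another, closing a group when its size exceeds $\epsilon b$. There are at most $1/\epsilon$ groups. Take the most valuable one. □

Now fix a tree decomposition of $G$ with polynomially many nodes, maximum degree 3, and bags of size at most $\kappa$. Put $X_{ij}=X_i\cap X_j$ for each edge $ij$ of $T$. Root $T$, and *charge* each vertex and each edge of $G$ to one bag containing it.

For nonempty $C\subseteq V$, let $T_C$ consist of the nodes $i$ such that $X_i$ meets $C$, and the edges $ij$ such that $X_{ij}$ meets $C$. We call $C$ *coherent* if $T_C$ is connected. This holds whenever $G[C]$ is connected.

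A *run* on $C$ assigns a state from a set $\Sigma$ to each edge of $T_C$. Each node $i$ of $T_C$ then pays $+\infty$ or an integer of absolute value $n^{O(1)}$. The payment is given by a rule that sees $i$, $C\cap X_i$, and the states on the edges at $i$. The *price* of the run is the sum of the payments.

**Lemma 3.** *Among the partitions into coherent sets, equipped with runs of total price at most $Q$, a lightest one can be found with $(\kappa|\Sigma|)^{O(\kappa)}n^{O(1)}$ operations and evaluations of the rule. If, on each edge of $T$, up to $s$ parts may use a second state set $\Sigma'$, the bound is multiplied by $|\Sigma'|^{O(s)}$.*

*Proof.* Take partitions of the bags that agree on every $X_{ij}$, and merge blocks that share a vertex. Since $T$ is a tree, two blocks of one bag are never merged. This gives a bijection between such families and the partitions of $V$ into coherent sets.

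For each edge $ij$ of $T$, index a table by a partition of $X_{ij}$, a state for each block, and the total payment below $ij$. Store the least weight of cut edges charged below $ij$. At a node, try all partitions of its bag, all states on its at most three edges, and all payments below its children. □

## 3. PMC with bounded $tw(G)$ and $\alpha(H)$

We first show that an exact polynomial-time algorithm is unlikely in this case. We then design a PTAS in Sections 3.2 to 3.4.

### 3.1. Strong **NP**-hardness

**Theorem 4.** *PMC is strongly **NP**-hard when $G$ is a tree of height 2 and $\bar H$ is a perfect matching.*

*Proof.* It is **NP**-hard to decide whether a regular graph $F$ has a clique of size $r$, by complementing the independent set problem in cubic graphs [24]. Let $F$ have $p$ vertices and degree $d$.

Join a root to a vertex $c_v$ for each $v\in V(F)$, by an edge of weight 1. For each edge $e$ of $F$ at $v$, join $c_v$ to a terminal $(v,e)$ by an edge of weight $r+1$. For $e=uv$, let $\bar H$ match $(u,e)$ with $(v,e)$.

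A solution of weight at most $r$ uses only root edges, and we may assume that it uses exactly $r$ of them. If these correspond to $J\subseteq V(F)$, the load is
$$r\binom d2+\binom{(p-r)d}2-\Big(\frac{pd}2-rd+|E(F[J])|\Big).$$
Let $Q$ be this expression with $\binom r2$ in place of $|E(F[J])|$. Then $OPT\le r$ if and only if $F$ has a clique of size $r$. □

### 3.2. Certifying the load of a set

Fix bounds on $tw(G)$ and $\alpha(H)$, and call the second one $\alpha$. Fix $\epsilon$, assume by Lemma 1 that $W$ is polynomial, and take a decomposition $T$ of $G$ of bounded width and maximum degree 3. We use the constants
$$\delta=\frac{\epsilon}{112\alpha},\qquad L=\alpha\Big(1+\frac{832}{\delta^2}\Big),\qquad K=5+\frac{104}{\epsilon\delta}.$$
We also choose an integer $L'$ with $\sum_{j=2/\delta}^{L'-1}1/j>6/(\epsilon\delta)$, and put $\eta=\delta/\big(2(\alpha K+L'+2)^2\big)$. By Turán's theorem,
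$$\text{any } p \text{ terminals span at least } p(p/\alpha-1)/2 \text{ edges of } H.\tag{1}$$

The bags need not cover the edges of $H$ or of $\bar H$, so a dynamic program cannot directly compute $q(C)$. We replace $q(C)$ by an upper bound that depends on a few sums.

Let $M$ be the adjacency matrix of $H$, padded with zeros to $V\times V$. We use the weak regularity lemma of Frieze and Kannan [12], in its deterministic form [10]. For any $U\subseteq V_H$, it computes in polynomial time a partition $U_1,\dots,U_r$ of $U$, with $r$ bounded in terms of $\eta$, and densities $d_{ab}\in[0,1]$ such that
$$\Big|\mathbf 1_A^{\top}M\mathbf 1_{A'}-\sum_{a,b}d_{ab}|A\cap U_a||A'\cap U_b|\Big|\le\eta|U|^2\quad\text{for all }A,A'\subseteq U.$$

A *label* is a pair $(Y,U)$, with $Y\subseteq V$ and $U\subseteq V_H$, together with such a partition of $U$. For $C\subseteq V$, put $x=\mathbf 1_{C\cap V_H}-\mathbf 1_{Y\cap V_H}$ and define
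$$\mathrm{est}=q(Y)+\mathbf 1_Y^{\top}Mx+\tfrac12\sum_{a,b}d_{ab}\,x(U_a)\,x(U_b),$$
$$\mathrm{err}=t\big((C\triangle Y)\setminus U\big)\,t(C\triangle Y)+2\eta|U|^2.$$

We have $q(C)=q(Y)+\mathbf 1_Y^\top Mx+\frac12x^\top Mx$. Replacing $x$ by its restriction $x'$ to $U$ changes the last term by at most $\|x-x'\|_1\|x\|_1$. Moreover, $x'$ is a difference of two indicator vectors, so four applications of regularity give $|q(C)-\mathrm{est}|\le\mathrm{err}$.

The *certified load* $\hat q(C)=\lfloor\mathrm{est}+\mathrm{err}\rfloor$ therefore satisfies
$$q(C)\le\hat q(C)\le q(C)+2\,\mathrm{err}.\tag{2}$$
Given the label, $\hat q(C)$ is determined by $r+3$ polynomially bounded integer sums over the vertices of $C$. For the label $(Y,\emptyset)$, the error is $t(C\triangle Y)^2$.

### 3.3. A polynomial family of labels

As in the Steiner forest scheme of [4], we compute a polynomial family of objects in advance and let the dynamic program choose among them.

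A *frame* is a set $\Phi$ of at most $2/\epsilon+2L^2$ nodes of $T$. Let $Z$ be the union of their bags. Each component of $T-\Phi$ defines a *region* $R_j$, made of the vertices outside $Z$ that occur in its bags. There are at most $2|\Phi|+1$ regions. They partition $V\setminus Z$, and no edge of $G$ joins two of them.

Let $b_j(C)$ be the weight of the edges of $\partial C$ with an end in $R_j$, so that $\sum_jb_j(C)\le w(\partial C)$. Two sets are *similar* if they agree on $Z$ and have the same values $b_j$. Similar sets have the same boundary weight. There are polynomially many frames and similarity classes.

**Lemma 5.** *(a) Given nonnegative vertex masses and an integer $p\ge1$, there are at most $p$ nodes such that, in any frame containing them, each region has at most a $1/p$ fraction of the total mass.*

*(b) If $Y$ is similar to $C$ and $A=(C\setminus Y)\cap R_j$, then $w(A,(C\cup Y)\setminus A)\le b_j(C)$.*

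*Proof.* (a) Move each mass to the node to which its vertex is charged. Repeatedly select a lowest node whose remaining subtree has more than a $1/p$ fraction of the original mass, and delete that subtree.

(b) An edge from $A$ to $(C\cup Y)\setminus A$ ends in $R_j\cup Z$, and hence in $Y$. It is therefore counted in $b_j(Y)=b_j(C)$. □

Let $Y\subseteq V$ have $b=w(\partial Y)\ge1$, and let $1\le D\le n$. A set $Y^+\supseteq Y$ is a *firm extension* of $Y$ if $t(Y^+\setminus Y)\le D$, $w(\partial Y^+)\le3b$, and
$$w(A,Y^+\setminus A)\ge\frac{\epsilon b}{D}\,t(A)\quad\text{for all }A\subseteq Y^+\setminus Y.\tag{3}$$
The next lemma says that all firm extensions add essentially the same few terminals. Its proof is a level-set argument in the spirit of region growing [13].

**Lemma 6.** *One can compute in polynomial time a set $U^+$ of at most $L'D$ terminals such that $t\big(Y^+\setminus(Y\cup U^+)\big)\le\delta D$ for every firm extension $Y^+$.*

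*Proof.* Start with $U^+=\emptyset$. While some firm extension violates the conclusion, add its terminals outside $Y$ to $U^+$.

Such an extension can be found in polynomial time. By the max-flow min-cut theorem, (3) holds if and only if $G[Y^+]$, with capacities $Dw/\epsilon$, has an integral flow sending $b$ units from each terminal of $Y^+\setminus Y$ to $Y$. A dynamic program on $T$ records the membership and current net outflow of each bag vertex. It also records the partial sums of $t(Y^+\setminus Y)$, $t(Y^+\setminus(Y\cup U^+))$ and $w(\partial Y^+)$. All these numbers are polynomially bounded.

Suppose that $L'$ extensions $Y_1,\dots,Y_{L'}$ get chosen. Let $\nu(v)$ be the number of them that contain $v$, and put $\Omega_j=\{v:\nu(v)\le j\}$. More than $L'\delta D$ terminals outside $Y$ have $\nu\ge1$, and their values of $\nu$ sum to at most $L'D$. Hence at least $L'\delta D/2$ of them have $1\le\nu\le2/\delta$.

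For $2/\delta\le j<L'$, the set $\Omega_j$ avoids $Y$, so (3) gives
$$\sum_\ell w(Y_\ell\cap\Omega_j,\,Y_\ell\setminus\Omega_j)\ge\epsilon\delta bL'/2.$$
Each edge counted here lies in $\partial\Omega_j$ and is counted at most $j$ times. Thus $w(\partial\Omega_j)\ge\epsilon\delta bL'/(2j)$. On the other hand,
$$\sum_jw(\partial\Omega_j)\le\sum_{uv\in E}w(uv)\,|\nu(u)-\nu(v)|\le\sum_\ell w(\partial Y_\ell)\le3bL'.$$
This contradicts the choice of $L'$. So there are fewer than $L'$ rounds, and each adds at most $D$ terminals. □

*The labels.* We take $(\emptyset,\emptyset)$. For each frame and each similarity class, we choose a member $Y$ with the fewest terminals, call it the *reference* of the class, and take $(Y,\emptyset)$. If $w(\partial Y)\ge1$, then for each $D\in\{1,\dots,n\}$ we also take the label $(Y',U)$ defined as follows.

- $\Gamma$ is the set of terminals with at least $KD$ neighbours in $Y$ in the graph $H$.
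- $Y'$ minimizes $|Y'\cap\Gamma|$ among the members of the class with $t(Y'\triangle Y)\le2D$.
- $U$ consists of the terminals of $Y\setminus\Gamma$, the terminals of $Y'\setminus Y$, and the set $U^+$ of Lemma 6.

The sets $Y$ and $Y'$ are found by dynamic programming on $T$ with a constant number of polynomially bounded sums. Hence the whole family is computed in polynomial time.

The terminals of $Y\setminus\Gamma$ induce a subgraph of $H$ of maximum degree less than $KD$, so there are at most $\alpha KD$ of them. It follows that $|U|\le(\alpha K+L'+2)D$, and
$$2\eta|U|^2\le\delta D^2.\tag{4}$$

### 3.4. A PTAS

**Lemma 7.** *Every set $C$ with $\emptyset\ne C\ne V$ can be split into at most $s=4/\epsilon+4L^2+2$ pieces, each with a label from the family, so that the edges between pieces weigh at most $3\epsilon\,w(\partial C)$ and the certified loads sum to at most $q(C)$.*

*Proof.* Let $b=w(\partial C)\ge1$. By (2), it suffices that the number of edges of $H$ between pieces be at least twice the sum of the errors.

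Give each vertex a mass equal to the weight of its edges in $\partial C$. Lemma 5(a) yields a frame $\Phi_1$ of at most $2/\epsilon$ nodes such that $b_j(C)\le\epsilon b$ for all $j$, in every frame containing $\Phi_1$.

In such a frame, let $Y$ be the reference of the class of $C$, and put $D=t(C\setminus Y)$. By minimality of $Y$, we have $t(Y\setminus C)\le D$. The lemma holds as soon as some $A\subseteq C$ satisfies
$$t(A)\le4D,\qquad w(A,C\setminus A)\le2\epsilon b,\qquad q(A,C\setminus A)\ge104D^2.\tag{5}$$
Indeed, label $A$ by $(\emptyset,\emptyset)$ and $C\setminus A$ by $(Y,\emptyset)$. The errors are at most $16D^2$ and $36D^2$. If $D=0$, then $A=\emptyset$ satisfies (5). We may thus assume that $D\ge1$ in every frame considered.

*Step 1: spreading $C\setminus Y$ over the regions.* We look for a frame in which
$$t\big((C\setminus Y)\cap R_j\big)\le\delta D\quad\text{for all }j.\tag{6}$$
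Suppose that $\Phi_\ell$, with value $D_\ell$, violates (6), and let $A^\ell$ be a violating set $(C\setminus Y)\cap R_j$. If $\ell<L$, obtain $\Phi_{\ell+1}$ by adding at most $2L$ nodes so that each region contains at most $t(A^\ell)/(2L)$ terminals of $A^\ell$.

Suppose that $\Phi_1,\dots,\Phi_L$ all violate (6). Any two of the resulting sets satisfy
$$t(A^j\cap A^\ell)\le\max\{t(A^j),t(A^\ell)\}/(2L).$$
Renumber them, with their frames, by nonincreasing number of terminals. Let $I^j$ be the set of terminals of $A^j$ that lie in no later set. The sets $I^j$ are disjoint, and $|I^j|\ge t(A^j)/2>0$.

Pick one terminal uniformly and independently from each $I^j$, and apply (1). Taking expectations, some $\ell$ satisfies
$$\sum_{j<\ell}\frac{q(I^j,I^\ell)}{|I^j||I^\ell|}\ge\frac{L/\alpha-1}2.$$
For $j<\ell$ we have $I^j\subseteq C\setminus A^\ell$ and $|I^j||I^\ell|\ge t(A^\ell)^2/4$. Therefore
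$$q(A^\ell,C\setminus A^\ell)\ge(L/\alpha-1)\,\delta^2D_\ell^2/8=104D_\ell^2.$$
By Lemma 5(b), the set $A^\ell$ satisfies (5), and we are done.

From now on we fix a frame satisfying (6), with its $Y$ and $D$, and the corresponding $\Gamma$, $Y'$, $U^+$ and $U$.

*Step 2: terminals of high degree.* Suppose that $|(C\setminus Y')\cap\Gamma|>\delta D$. By Lemmas 2 and 5(b), some union $A$ of sets $(C\setminus Y')\cap R_j$ has $w(A,C\setminus A)\le2\epsilon b$ and $|A\cap\Gamma|\ge\epsilon\delta D$. Also $t(A)\le t(C\triangle Y')\le4D$.

Each terminal of $A\cap\Gamma$ has at least $KD$ neighbours in $Y$ in the graph $H$. At most $D$ of them lie outside $C$, and at most $4D$ lie in $A$. Hence $q(A,C\setminus A)\ge\epsilon\delta(K-5)D^2=104D^2$, and (5) holds.

We may thus assume that $|(C\setminus Y')\cap\Gamma|\le\delta D$. Since $C$ was a candidate for $Y'$, we have $|Y'\cap\Gamma|\le|C\cap\Gamma|$, and so
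$$|(C\triangle Y')\cap\Gamma|\le2\delta D.\tag{7}$$

*Step 3: the remaining case.* Put $A_j=(C\setminus Y)\cap R_j$. By (1) and (6),
$$\sum_jq(A_j,C\setminus A_j)\ge D(D/\alpha-1)-\sum_jt(A_j)\big(t(A_j)-1\big)\ge(1/\alpha-\delta)D^2\ge\frac{D^2}{2\alpha}.$$
Lemma 2 gives a set $J$ of regions with $\sum_{j\in J}b_j(C)\le2\epsilon b$ and $\sum_{j\in J}q(A_j,C\setminus A_j)\ge\epsilon D^2/(2\alpha)$.

Start with $Y^+=(C\cup Y)\setminus\bigcup_{j\in J}A_j$. While some set $A$ violates (3), remove it from $Y^+$. The first removal cuts weight at most $2\epsilon b$, by Lemma 5(b). The later ones remove at most $D$ terminals in total, so they cut weight at most $\epsilon b$. Since $w(\partial(C\cup Y))\le2b$ and $3\epsilon\le1$, the final set $Y^+$ is a firm extension of $Y$.

Split $C$ into $C_0=C\cap Y^+$, labelled $(Y',U)$, and the sets $C_j=A_j\setminus Y^+$, labelled $(\emptyset,\emptyset)$. No edge of $G$ joins two regions, so the edges between pieces weigh at most $3\epsilon b$. Since $C_j=A_j$ for $j\in J$, at least $\epsilon D^2/(4\alpha)=28\delta D^2$ edges of $H$ join distinct pieces.

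It remains to bound the errors. By (6), those of the pieces $C_j$ sum to at most $\delta D^2$. Since $C\cap Y\subseteq C_0\subseteq C$, we have $t(C_0\triangle Y')\le4D$. Consider a terminal of $(C_0\triangle Y')\setminus U$.

- If it lies in $Y$, then it lies in $(C\triangle Y')\cap\Gamma$. By (7), there are at most $2\delta D$ such terminals.
- Otherwise it lies outside $Y'$, and hence in $Y^+\setminus(Y\cup U^+)$. By Lemma 6, there are at most $\delta D$ such terminals.

With (4), the error of $C_0$ is at most $3\delta D\cdot4D+\delta D^2=13\delta D^2$. The total error is at most $14\delta D^2$, as required. □

**Theorem 8.** *For all fixed bounds on $tw(G)$ and $\alpha(H)$, PMC with arbitrary weights admits a deterministic PTAS.*

*Proof.* We apply Lemma 3. A run on $C$ describes a split of $C$ into $s$ labelled pieces, some possibly empty. Its state on an edge $ij$ consists of:

- the $s$ labels, and the piece of each vertex of $C\cap X_{ij}$;
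- for each piece, the sums that determine its certified load, restricted to the vertices charged below $ij$;
- the weight of $\partial C$ and the weight between pieces, restricted to the edges charged below $ij$.

There are polynomially many states. Each node checks that some assignment of $C\cap X_i$ to the pieces is consistent with the states on its edges. The top node of $T_C$ also checks that the weight between pieces is at most $3\epsilon\,w(\partial C)$, and pays the least consistent sum of certified loads. A failed check pays $+\infty$, and all other payments are 0.

By Lemma 7, an optimal partition with connected parts has runs of total price at most $Q$. So the partition found has weight at most $OPT$. We split its parts as their runs prescribe. By (2), the result has load at most $Q$, and its weight is at most $(1+6\epsilon)OPT$. □

This classifies all restrictions on $\bar H$ that are closed under taking subgraphs.

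**Corollary 9.** *Fix $k\ge1$ and a class $\mathcal K$ of graphs closed under taking subgraphs. Consider PMC with $tw(G)\le k$ and $\bar H\in\mathcal K$.*

1. *If $\mathcal K$ omits some matching, the problem is polynomial-time solvable.*
2. *If $\mathcal K$ contains all matchings but not all graphs, it is strongly **NP**-hard and has a PTAS.*
3. *If $\mathcal K$ contains all graphs, it is **APX**-hard.*

*Proof.* In case 1, $\bar H$ has a vertex cover of bounded size. Adding it to all bags bounds $tw(G+\bar H)$, and [5, Theorem 12] applies. In case 2, $\mathcal K$ omits a complete graph, so $\alpha(H)$ is bounded, and Theorems 4 and 8 apply. Case 3 follows from [14]. □

## 4. (P)MC with bounded $tw(G+\bar H)$

In this section $k=tw(G+\bar H)$, and the algorithms use tree decompositions of $G+\bar H$. We charge the edges of $\bar H$ to bags as well. If $\bar q(C)$ denotes the number of edges of $\bar H$ inside $C$, then, as observed in [5],
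$$q(C)=\binom{t(C)}2-\bar q(C).$$

### 4.1. Exact algorithms

We rearrange the dynamic program of [5] so that its join nodes become Boolean convolutions. Take a nice decomposition of width $k$ with $O(kn)$ nodes, whose root and leaves have empty bags. Let $V_i$ be the union of the bags in the subtree of $i$.

For each partition $\pi$ of $X_i$, consider the partitions of $V_i$ that induce $\pi$ and whose parts are coherent in that subtree. Let $F_i(\pi)$ be the set of vectors $((x_A)_{A\in\pi},\ell,c)$ that they produce, where:

- $x_A$ counts the terminals outside $X_i$ in the part containing $A$;
- $\ell$ is the sum of $\binom{t(C)}2$ over the parts disjoint from $X_i$, minus the number of edges of $\bar H$ that lie inside a part and have an end outside $X_i$;
- $c$ is the weight of the edges between parts that have an end outside $X_i$.

*If $i$ is a leaf.* The only vector is zero.

*If $i$ introduces $v$.* Either $v$ joins a block and the vector is unchanged, or $v$ forms a new block with counter 0.

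*If $i$ forgets $v$ from a block $A$.* Add to $c$ the weight from $v$ to the other blocks. Subtract from $\ell$ the number of neighbours of $v$ in $A$ in the graph $\bar H$. Add $t(\{v\})$ to $x_A$. If $A=\{v\}$, then add $\binom{x_A}2$ to $\ell$ and drop $x_A$.

*If $i$ joins $j$ and $h$.* Then $F_i(\pi)$ is the sumset $F_j(\pi)+F_h(\pi)$.

*Correctness and running time.* Each edge is counted once, when its first end is forgotten. Each binomial term is counted once, when its part leaves the bag. So at the root, $\ell$ is the load and $c$ is the weight. The vectors lie in a box with $\tilde O(Wn^{k+3})$ points. Introduce and forget nodes take time linear in this size, and a sumset takes near-linear time by fast polynomial multiplication. Unit weights give $W\le kn$.

**Theorem 10.** *PMC can be solved in time $\tilde O(Wn^{k+4})$, and hence in time $\tilde O(n^{k+5})$ for unit weights.*

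For MC the counters stay small.

**Proposition 11.** *MC with arbitrary weights can be solved in time $k^{O(k)}n^{O(1)}$.*

*Proof.* If $q(C)=0$, the terminals of $C$ form a clique of $\bar H$, so $t(C)\le k+1$ and $\bar q(C)\le\binom{k+1}2$. Apply Lemma 3 with the partial sums of $t(C)$ and $\bar q(C)$ as states. The top node of $T_C$ checks that $\bar q(C)=\binom{t(C)}2$. □

### 4.2. An approximation scheme whose exponent is independent of $k$

As in [18, 20], we round counters geometrically along a shallow decomposition. The difference is that we round only the *excess* of a counter over the least value attainable with the same boundary budget. This excess can be cut off cheaply, which restores feasibility.

Assume $W\le(n/\epsilon)^{O(1)}$. Take $T$ of maximum degree 3, with bags of size at most $\kappa=O(k)$ and paths of at most $h=O(\log n)$ edges, where $h\ge1$. In this subsection, put $\delta=\epsilon/(18\kappa)$ and $\gamma=\delta/h$.

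Define a grid by $g_0=0$ and $g_{r+1}=\lfloor(1+\gamma)g_r\rfloor+1$. Rounding an integer $z\ge0$ up or down to the grid changes it by at most $\gamma z$. We denote these operations by $\mathrm{up}$ and $\mathrm{down}$.

An *arc* $e=(j,i)$ is an edge of $T$ directed from $j$ to $i$. Its *predecessors* $f$ are the other arcs entering $j$. Put $X_e=X_{ij}$, and let $V_e$ be the set of vertices outside $X_i$ that occur on the side of $j$. Let $E_e$ be the set of edges of $G$ with an end in $V_e$.

The set $V_e$ is the disjoint union of $X_j\setminus X_i$ and the sets $V_f$. Similarly, $E_e$ is the disjoint union of the sets $E_f$ and a set $E_e^0$ of edges inside $X_j$. For $A\subseteq X_e$ and $0\le\beta\le2W$, let
$$\mu_e(A,\beta)=\min\{t(Y):Y\subseteq V_e,\ w(\partial(A\cup Y)\cap E_e)\le\beta\}.$$
Dynamic programming gives all these values, with minimizers, in time $2^{O(\kappa)}(nW)^{O(1)}$.

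For a set $C$, put $t_e=t(C\cap V_e)$ and $b_e=w(\partial C\cap E_e)$. The *sketch* of $C$ is defined recursively by
$$\beta_e=\mathrm{up}\Big(w(\partial C\cap E^0_e)+\sum_f\beta_f\Big),\qquad m_e=\mu_e(C\cap X_e,\beta_e),$$
$$y_e=t\big(C\cap(X_j\setminus X_i)\big)+\sum_fx_f,\qquad x_e=m_e+\mathrm{down}(y_e-m_e).$$

**Lemma 12.** *The sketch is well defined. It satisfies $b_e\le\beta_e\le2b_e$, $m_e\le x_e\le t_e$, and $t_e-x_e\le\delta(t_e-m_e)$.*

*Proof.* Let $h_e\le h$ be the length of a longest path of arcs ending with $e$. By induction, $b_e\le\beta_e\le(1+\gamma)^{h_e}b_e\le2b_e$. In particular, $C\cap V_e$ is a candidate in the definition of $m_e$, so $m_e$ is finite.

The union of $C\cap(X_j\setminus X_i)$ with minimizers for the values $m_f$ is another candidate. Hence
$$m_e\le t\big(C\cap(X_j\setminus X_i)\big)+\sum_fm_f.$$
By induction this gives $m_e\le y_e\le t_e$, and thus $m_e\le x_e\le t_e$. It also gives $\sum_f(t_f-m_f)\le t_e-m_e$.

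Finally, we prove $t_e-x_e\le\gamma h_e(t_e-m_e)$ by induction:
$$t_e-x_e=\sum_f(t_f-x_f)+(y_e-x_e)\le\gamma(h_e-1)(t_e-m_e)+\gamma(t_e-m_e).\qquad\square$$

For a coherent set $C$ and a node $i$ of $T_C$, put $\tau_i=t(C\cap X_i)+\sum_ex_e$, where $e$ ranges over the arcs entering $i$. By Lemma 12, $(1-\delta)t(C)\le\tau_i\le t(C)$. We call $i$ a *center* of $C$ if $x_e\le\frac23\tau_i$ for all these arcs.

A center always exists. The two directions of an edge have disjoint sets $V_e$, so they cannot both have $t_e>t(C)/2$. Hence some node of the tree $T_C$ has $t_e\le t(C)/2$ on all entering arcs, and this node is a center.

At a center $i$, we estimate the load of $C$ by $\tilde q(C)=\binom{\tau_i}2-\bar q(C)\le q(C)$.

**Lemma 13.** *Given a center of $C$, one can find $A\subseteq C$ with $w(A,C\setminus A)\le2w(\partial C)$ and $q(C)-\tilde q(C)\le\epsilon\,q(A,C\setminus A)$.*

*Proof.* Write $t=t(C)$, and let $i$ be the center. If $\tau_i=t$, take $A=\emptyset$. Otherwise $\delta t\ge1$, so $\kappa\le t/12$.

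Choose an arc $e$ entering $i$ that maximizes $d=t_e-m_e$. By Lemma 12,
$$q(C)-\tilde q(C)\le(t-\tau_i)\,t\le3\delta dt.$$
Let $Y$ be a minimizer for $m_e$, and put $A=(C\cap V_e)\setminus Y$. Then $t(A)\ge d$. Every edge of $G$ from $A$ to $C\setminus A$ ends in $Y\cup(C\cap X_e)$, so $w(A,C\setminus A)\le\beta_e\le2w(\partial C)$.

We have $t_e\le x_e+\delta t\le(\frac23+\frac1{12})t$. Hence $C$ has at least $t/6$ terminals outside $V_e\cup X_e$. None of them shares a bag with a vertex of $A$, so each is adjacent in $H$ to every terminal of $A$. Thus $q(A,C\setminus A)\ge dt/6$, and the claim follows from $18\delta\le\epsilon$. □

**Theorem 14.** *For PMC with arbitrary weights, a feasible solution of weight at most $(1+\epsilon)OPT$ can be computed deterministically in time $k^{O(k)}n^{O(1/\epsilon)}$.*

*Proof.* For each $B\in\{1,\dots,W\}$, we apply Lemma 3 with two kinds of runs.

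- An *exact* run stores the partial sums of $t(C)$, and has price $q(C)$. At most $2/\epsilon$ parts may use exact states on any edge of $T$.
- A *sketched* run stores, on each edge of $T_C$, a direction $e$ and the two grid values $\beta_e$ and $x_e-m_e$.

In a sketched run, each node checks that at most one of its arcs is outgoing, and that this arc obeys the recurrences. Arcs entering from outside $T_C$ have $\beta_e=x_e=0$. All arcs of $T_C$ then point to a single node $i$. This node checks that it is a center. It also checks that the weight of $\partial C$ inside $X_i$, plus the sum of the entering values $\beta_e$, is at most $2\epsilon B$. It pays $\binom{\tau_i}2$.

In both kinds of runs, each node also pays $-1$ for each edge of $\bar H$ inside $C$ that is charged to it. So a sketched run has price $\tilde q(C)$. By Lemma 12, it exists if $w(\partial C)\le\epsilon B$, and only if $w(\partial C)\le2\epsilon B$.

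*Proof of correctness.* For $B=OPT$, an optimal partition with connected parts has fewer than $2/\epsilon$ parts with $w(\partial C)>\epsilon B$. Give these parts exact runs, and give sketched runs to the others. The total price is at most $Q$. So the least $B$ for which we find a partition of weight at most $B$ satisfies $B\le OPT$.

For each sketched part $C$ of that partition, take the set $A_C$ of Lemma 13. Apply Lemma 2 with $b=2B$, sizes $w(\partial C)$, and values $q(A_C,C\setminus A_C)$. Split the selected parts. The load decreases by at least
$$\epsilon\sum_Cq(A_C,C\setminus A_C)\ge\sum_C\big(q(C)-\tilde q(C)\big),$$
where the sums range over all sketched parts. So the load becomes at most $Q$. The weight increases by at most $8\epsilon B$, and we rescale $\epsilon$.

*Running time.* There are $(k\epsilon^{-1}\log n)^{O(1)}$ sketched states and $n+1$ exact states. Lemma 3 gives time $(k\epsilon^{-1}\log n)^{O(k)}n^{O(1/\epsilon)}$. Applying $z^c\le c^c\exp(z)$ to $z=\log n$ and to $z=1/\epsilon$ yields the stated bound. □

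### 4.3. Lower bounds with complete $H$ and unit weights

When $H$ is complete, $tw(G+\bar H)=tw(G)$. As in [17, 18], we use convexity to force heavy components to have equal sizes.

A *hub instance* is a connected graph $G_0$ with positive integer edge weights and hubs $h_0,\dots,h_d$, where $d\ge1$. The other vertices have nonnegative integer masses, of total $\sigma\ge1$. The hubs have nonnegative integer targets $a_0,\dots,a_d$, also of total $\sigma$.

Let $B$ be the minimum weight of an edge set that separates the hubs pairwise. Such a minimum cut leaves exactly $d+1$ components. We call it *balanced* if the component of $h_j$ has mass $a_j$ for every $j$.

**Lemma 15.** *Given a hub instance and $B$, one can build a PMC instance with unit weights and complete $H$ such that $OPT\le B$ if and only if a balanced minimum cut exists. Its graph has $O(w(G_0)+d^2\sigma B)$ vertices and treewidth at most $\max\{2,tw(G_0)\}$.*

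*Proof.* Let $\Lambda=(d+3)\sigma$, and give $h_j$ the mass $\Lambda-a_j$. For every unit of mass at a vertex, attach a new terminal to that vertex by an edge of weight $B+1$. There are $(d+1)\Lambda$ terminals. Put $Q=(d+1)\binom\Lambda2$, so that a partition is feasible exactly when $\sum_Ct(C)^2\le(d+1)\Lambda^2$.

A balanced minimum cut is feasible. Conversely, a feasible solution of weight at most $B$ detaches no terminal. If it left two hubs together, we would have
$$\sum_Ct(C)^2\ge(d+3)(\Lambda-\sigma)^2>(d+1)\Lambda^2.$$
So it is a minimum cut separating the hubs. By strict convexity, each of its $d+1$ components has $\Lambda$ terminals, which means that it is balanced.

Finally, replace each edge of weight $c$ by $c$ paths of length two through new non-terminals. This preserves the optimum. □

Under SETH, for no $\epsilon>0$ can Subset Sum with $m$ items and target $\theta$ be solved in time $\theta^{1-\epsilon}m^{O(1)}$ [1]. We split the numbers into digits, as is also done in [8], and use one hub per digit.

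**Theorem 16.** *Assume SETH. For every $k\ge4$ and $\epsilon>0$, PMC cannot be solved in time $O(n^{k-1-\epsilon})$ on instances with unit weights, complete $H$, and $tw(G)\le k$.*

*Proof.* We may assume that $\epsilon\le1$ and that all items are positive and at most $\theta$. Let $d=k-1$ and $N=\lfloor\theta^{1/d}\rfloor+1$. Let $z_{i1},\dots,z_{id}$ be the base-$N$ digits of item $i$, and let $\sigma$ be the sum of all digits.

Enumerate the possible digit sums $a_1,\dots,a_d\in[0,mN)$ with $\sum_ja_jN^{j-1}=\theta$. There are at most $m^d$ choices, since $a_j\bmod N$ is determined by the earlier values. Put $a_0=\sigma-\sum_{j\ge1}a_j$, and discard the choice if $a_0<0$.

For each item $i$, create a path $u_{i1},\dots,u_{id}$ with edges of weight 2, and give $u_{ij}$ the mass $z_{ij}$. Join $u_{ij}$ to $h_0$ with weight 5. Join it to $h_j$ with weight $5+\deg_j$, where $\deg_j\in\{1,2\}$ is its degree in the path.

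In a minimum cut, $u_{ij}$ lies with $h_0$ or with $h_j$. Otherwise, moving it to $h_0$ would save 5 and cost at most 4. For a fixed item, let $y_j=1$ if $u_{ij}$ lies with $h_j$, and $y_j=0$ otherwise. This item contributes
$$\sum_{j=1}^d\big(5+\deg_j(1-y_j)\big)+2\sum_{j<d}\max\{y_j,y_{j+1}\}=7d-2+\sum_{j<d}|y_j-y_{j+1}|.$$
Hence $B=m(7d-2)$, and the minimum cuts correspond to the subsets of items. A minimum cut is balanced exactly when its subset has digit sums $a_1,\dots,a_d$.

To bound the treewidth, start with one bag containing all hubs. For each item, attach a path of bags consisting of $\{h_0,\dots,h_d,u_{id}\}$ followed by $\{h_0,\dots,h_j,u_{ij},u_{i,j+1}\}$ for $j=d-1,\dots,1$. The width is $d+1=k$.

Lemma 15 gives instances with $n=O(m^2N)$ vertices, built in time $O(n^2)$. As $d-\epsilon\ge2$, an $O(n^{d-\epsilon})$-time algorithm would solve Subset Sum in time $\theta^{1-\epsilon/d}m^{O(1)}$. □

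The last reduction encodes a number by the position of a cut on a path, as in [11, 18]. It starts from constraint satisfaction with $\ell$ binary constraints over the domain $\{0,\dots,N-1\}$. This problem contains Clique, so it is **W[1]**-hard w.r.t. $\ell$. Under ETH, it has no $f(\ell)N^{o(\ell/\log\ell)}$-time algorithm [22].

**Theorem 17.** *Consider PMC with unit weights and complete $H$. Deciding whether $OPT\le B$ is **W[1]**-hard w.r.t. $tw(G)+B$. Under ETH, there is no $(1+\epsilon)$-approximation scheme with running time $f(tw(G),\epsilon)\,n^{o(\epsilon^{-1}/\log\epsilon^{-1})}$, for any computable $f$.*

*Proof.* We may assume that no constraint is empty. By copying variables and adding $O(\ell)$ equality constraints, we may also assume that each variable occurs in one, two or three constraints. The incidence graph is bipartite, so it has a proper edge colouring $c$ with colours $0,1,2$.

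Create one hub per variable, one hub per constraint, and a hub $h_0$. Join them by the following arcs, each with a list of allowed values:

- $h_0\to v$ for each variable $v$, with values $x\sum_{e\ni v}N^{c(v,e)}$ for $0\le x<N$;
- $v\to e$ for each incidence, with values $xN^{c(v,e)}$ for $0\le x<N$;
- $e\to h_0$ for each constraint $e$ on $u,v$, with values $xN^{c(u,e)}+yN^{c(v,e)}$ for the pairs $(x,y)$ satisfying $e$.

Base-$N$ expansions are unique. Hence the instance is satisfiable if and only if one can choose a value on each arc so that flow is conserved at every hub.

Replace an arc with list $z_1<\dots<z_r$ by a path of $r$ unit edges. Read from the head, its inner vertices have masses $z_2-z_1,\dots,z_r-z_{r-1}$. Cutting the $p$-th edge from the head gives mass $z_p-z_1$ to the head and mass $z_r-z_p$ to the tail.

Give each hub the target equal to the sum of the largest values on its outgoing arcs, minus the sum of the smallest values on its incoming arcs. The targets sum to the total mass $\sigma$. A hub receives its target exactly when flow is conserved there. If a target is negative or $\sigma=0$, the answer is immediate.

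The minimum cuts contain exactly one edge of each path, so $B=O(\ell)$. Deleting the hubs leaves disjoint paths, so $tw(G_0)=O(\ell)$. Lemma 15 gives an equivalent PMC instance with $n=\ell^{O(1)}N^3$, which proves the first claim. A $(1+\epsilon)$-approximation with $\epsilon=1/(B+1)$ decides whether $OPT\le B$, which proves the second. □

## 5. Conclusion and open problems

We list the main results, together with the questions they leave open.

- PMC has a PTAS when $tw(G)$ and $\alpha(H)$ are bounded. This does not extend to arbitrary profits on pairs, since that version is **APX**-hard even when $G$ is a star and $H$ is complete [5, Theorem 13]. Which classes of demand graphs closed under induced subgraphs admit a PTAS?
- MC is FPT w.r.t. $k=tw(G+\bar H)$, while PMC is **W[1]**-hard. This answers the question of [5] for both problems.
- With unit weights and $k\ge4$, the optimal exponent of PMC lies between $k-1$ and $k+5$ under SETH. Can the exponent $k+O(1)$ also be reached for weights written in binary?
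- A $(1+\epsilon)$-approximation can be computed in time $k^{O(k)}n^{O(1/\epsilon)}$, and this exponent is optimal up to a logarithmic factor under ETH. Can the exponent in Theorem 8 also be made to depend on $\epsilon$ alone?

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1), 2022.

[2] A. Agrawal, D. Lokshtanov, and A. E. Mouawad. Critical node cut parameterized by treewidth and solution size is W[1]-hard. In *WG*, 2017.

[3] S. Atalig, M. Chrobak, P. Kolman, C. Mathieu, and H. R. Tiwary. Algorithms for connected multicuts of weighted trees. arXiv:2610.24886, 2026.

[4] M. Bateni, M. Hajiaghayi, and D. Marx. Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth. *Journal of the ACM*, 58(5), 2011.

[5] C. Bentz and P. Le Bodic. Complexity of the multicut problem, in its vanilla, partial and generalized versions, in graphs of bounded treewidth. *Theoretical Computer Science*, 809, 2020.

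[6] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6), 1996.

[7] H. L. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 27(6), 1998.

[8] K. Bringmann, A. Dürr, and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

[9] C. Chekuri and V. Madan. Approximating multicut and the demand graph. In *SODA*, 2017.

[10] D. Dellamonica, S. Kalyanasundaram, D. Martin, V. Rödl, and A. Shapira. A deterministic algorithm for the Frieze–Kannan regularity lemma. *SIAM Journal on Discrete Mathematics*, 26(1):15–29, 2012.

[11] R. Enciso, M. R. Fellows, J. Guo, I. Kanj, F. Rosamond, and O. Suchý. What makes equitable connected partition easy. In *IWPEC*, 2009.

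[12] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2), 1999.

[13] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25:235–251, 1996.

[14] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18(1):3–20, 1997.

[15] D. Golovin, V. Nagarajan, and M. Singh. Approximating the $k$-multicut problem. In *SODA*, 2006.

[16] G. Gottlob and S. T. Lee. A logical approach to multicut problems. *Information Processing Letters*, 103(4):136–141, 2007.

[17] D. Hermelin, M. Kaspi, C. Komusiewicz, and B. Navon. Parameterized complexity of critical node cuts. *Theoretical Computer Science*, 651, 2016.

[18] D. Knop, N. Melissinos, and M. Vasilakis. Parameterized critical node cut revisited. In *SWAT*, 2026. arXiv:2506.23363.

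[19] T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In *FOCS*, 2021.

[20] M. Lampis. Parameterized approximation schemes using graph widths. In *ICALP*, 2014.

[21] A. Levin and D. Segev. Partial multicuts in trees. *Theoretical Computer Science*, 369:384–395, 2006.

[22] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

[23] J. Mestre. Lagrangian relaxation and partial cover. In *STACS*, 2008.

[24] B. Mohar. Face covers and the genus problem for apex graphs. *Journal of Combinatorial Theory, Series B*, 82(1), 2001.

[25] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.
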